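\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Capa}{\mathrm{Cap}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{Learning the Right Inner Dimension:\\
The Critical Depth of $L_2$-Regularized Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep networks with $L_2$-regularization favor functions of low rank, and at large depth $L$ their weights form a bottleneck \cite{J1,J2}. It has remained open whether the bottleneck learned from $N$ samples has the rank $k$ of the target function. We prove that it does up to a critical depth, equal to $\log N/\log k$ up to a factor that is bounded for all $k\geq2$ and tends to $1$ as $k$ grows. Below this depth, minimum norm interpolators of any width have squared norm $kL+O(1)$. All but $O(1)$ of their weight matrices have $k$ singular values near $1$ and the rest near $0$, and their test error is at most $N^{-1+o(1)}$. Above it, every minimizer underestimates the rank and has test error at least $N^{-O(1/\log k)}$. Label noise lowers the critical depth to order $\sqrt{\log N}$. Finally, up to depths polynomial in $N$, every interpolator that underestimates the rank is narrow, which was previously known only for rank one.
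\end{abstract}

\section{Introduction}

The representation cost $R(f;L)$ is the least squared parameter norm with which a network of depth $L$ computes $f$. For linear networks it is a Schatten quasi-norm, and $R(f;L)/L$ tends to the rank of $f$ \cite{DKS}. Jacot \cite{J1} found a nonlinear counterpart: a piecewise linear function $f=h\circ g$ with inner dimension $k$, whose Jacobian reaches rank $k$, costs about $kL$. In \cite{J2} he showed that the networks which achieve this cost have a bottleneck structure, in which almost every weight matrix is close to a partial isometry of rank $k$.

The purpose of this theory is to explain how a network discovers the inner dimension of a task, or equivalently its symmetries, from examples. The results above concern a function that is known on its whole domain. A finite dataset can always be fitted with inner dimension one, and as $L\to\infty$ this becomes the cheapest option. It was therefore proposed in \cite{J1} that the true rank is recovered in a range of depths that grows with the number of samples $N$.

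One obstacle to proving this is that the existing lower bounds \cite{J1,J2} only exclude fitting functions of rank exactly one. They do not cover the ranks between $1$ and $k$, nor networks that send an exponentially weak signal along additional directions.

A second obstacle is that the bottleneck theorem of \cite{J2} needs a point where the \emph{learned} function has a Jacobian of rank $k$ with pseudo-determinant bounded below. Training data prescribe only values of the function, and the norm bound allows a Lipschitz constant of order $k^{L/2}$ between them.

We overcome both obstacles and determine the range of depths in which the rank is recovered.

\subsection{Contributions}

Our main result is that a network of depth $L$ needs about $k^{L}$ samples to recover rank $k$. Write $L=\tau\log_kN$. For fixed $\tau$ and $N\to\infty$, minimum norm interpolators behave as follows (Theorems \ref{thm:recovery} and \ref{thm:collapse}):
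\[
\begin{array}{lll}
\tau<1-\frac1k: & \norm{\theta}^2=kL+O(1),\text{ rank }k\text{ bottleneck}, & \text{test error}\leq N^{-1+o(1)};\\[5pt]
\tau>1+O\big(\frac{\log\log(3k)}{\log k}\big): & \norm{\theta}^2\leq\frac34kL, & \text{test error}\geq N^{-O(1/\log k)}.
\end{array}
\]
We assume nothing about the widths, the balancedness, the Jacobian or the NTK of the learned network. More generally, the learned rank $\norm{\theta}^2/L$ equals $\min\{k,N^{1/L}\}$ up to a logarithmic factor (Corollary \ref{cor:law}).

A ridge $\lambda$ imposes a second critical depth of order $\log(1/\lambda)$. With noisy labels the two constraints interact, and the largest depth at which some ridge recovers the rank is of order $\sqrt{\log N}$ (Theorem \ref{thm:noise}).

The proof of recovery replaces the Jacobian by the amount of information that passes through the network. This also shows that the hidden representations are $k$-dimensional in an information-theoretic sense (Corollary \ref{cor:features}).

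Finally, \cite{J2} showed that rank one interpolators are narrow, as a reason why gradient descent avoids them, and left the intermediate ranks open. We prove a narrowness bound for all ranks below $k$, up to depths polynomial in $N$ (Theorem \ref{thm:narrow}).

\subsection{Related Works}

The closest works are \cite{J1,J2}. The collapse to rank one at fixed $N$ also appears in \cite{TVS}. Bounds on the infinite depth cost have since been extended to residual networks \cite{Boix} and to Lipschitz functions \cite{OP}, again for a function given on its whole domain. Networks in which all but one layer are linear favor multi-index models \cite{POW}. Compositional targets are studied in \cite{JCW} with a different complexity measure, which involves the Lipschitz constants of subnetworks.

Our generalization bound combines the peeling argument of \cite{GRS} with layerwise covering as in \cite{BFT}, and passes from Rademacher complexity to fast rates as in \cite{SST}. On a rank $k$ bottleneck the bound of \cite{GRS} contains a factor $k^{L/2}$, while that of \cite{BFT} depends on the width. Other bounds that exploit low rank or mixed norm constraints are given in \cite{PRP,LAL,FO}.

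Mutual information with noisy representations was used in \cite{Gold} to study the Information Bottleneck \cite{TZ}. Our information inequality rests on the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}. It is an analogue of the bound of Douady and Oesterl\'e \cite{DO} on the dimension of attractors, with no constant lost from one layer to the next. Our constructions use the Fourier representation of shallow networks due to Barron and Breiman \cite{Barron,Breiman}.

\section{Setup}

We use the notation of \cite{J2}. A network of depth $L$ with parameters $\theta=(W_1,b_1,\dots,W_L,b_L)$ computes
\[
\alpha_0(x)=x,\qquad\tilde\alpha_\ell(x)=W_\ell\alpha_{\ell-1}(x)+b_\ell,\qquad\alpha_\ell(x)=\sigma(\tilde\alpha_\ell(x)),\qquad f_\theta=\tilde\alpha_L,
\]
where $\sigma(t)=\max\{t,at\}$ for a fixed $a\in(-1,1)$. The hidden widths are finite and otherwise arbitrary. The singular values of a matrix are $s_1\geq s_2\geq\dots$, continued by zeros.

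The inputs $x_1,\dots,x_N$ are independent samples from a distribution $\mu$ with bounded density on a bounded set $\Omega\subset\R^{d_{in}}$. The target $f^*$ has \emph{rank} $k\geq2$, by which we mean that
\begin{enumerate}
\item $f^*=h\circ g$, where $g:\R^{d_{in}}\to\R^k$ and $h:\R^k\to\R^{d_{out}}$ are both continuous finite piecewise linear functions (FPLF) or both $C^\infty$;
\item $\mathrm{Rank}Jf^*(x)=k$ on a set of positive $\mu$-measure.
\end{enumerate}
For such an FPLF, the Jacobian rank and the Bottleneck rank of \cite{J1} both equal $k$. Except in Theorem \ref{thm:noise}, the labels are $y_i=f^*(x_i)$. The training error, test error and clipped test error are
\[
\hat E(\theta)=\frac1N\sum_{i=1}^N\norm{f_\theta(x_i)-f^*(x_i)}^2,\quad E(\theta)=\E_\mu\norm{f_\theta-f^*}^2,\quad\bar E(\theta)=\E_\mu\min\{1,\norm{f_\theta-f^*}^2\}.
\]

Constants $c,C$ may change from line to line and may depend on $\mu$, $f^*$, $a$ and on the quantities fixed in a statement. They never depend on $N$, $L$, the ridge or the widths. An \emph{absolute} constant depends on nothing. \emph{With high probability} means on a single event, common to all depths, ridges and parameters, whose probability tends to $1$ as $N\to\infty$.

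\subsection{Representation Cost of a Dataset}

Let $R_N(L)$ be the infimum of $\norm{\theta}^2$ over the networks of depth $L$ with $f_\theta(x_i)=y_i$ for all $i$. For $\lambda>0$, we call $\theta$ a \emph{minimizer} if
\[
\mathcal L_\lambda(\theta)=\frac1N\sum_{i=1}^N\norm{f_\theta(x_i)-y_i}^2+\lambda\norm{\theta}^2
\]
is within $\lambda$ of its infimum over all networks of depth $L$. For $\lambda=0$, a minimizer is an interpolator with $\norm{\theta}^2\leq R_N(L)+1$. Exact global minima are a special case. Comparison with an interpolator shows that every minimizer satisfies
\begin{equation}\label{eq:compare}
\norm{\theta}^2\leq R_N(L)+1,\qquad\frac1N\sum_{i}\norm{f_\theta(x_i)-y_i}^2\leq\lambda(R_N(L)+1).
\end{equation}
Inserting identity layers between $g$ and $h$, as in \cite{J1}, gives constants $c_0,L_0$ such that
\begin{equation}\label{eq:teacher}
R_N(L)\leq kL+c_0\qquad\text{for all }N\text{ and all }L\geq L_0
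\end{equation}
(see Appendix \ref{app:prelim}).

The squared Frobenius distance from a matrix $W$ to the partial isometries of rank $k$ is
\[
D_k(W)=\sum_{i\leq k}(s_i(W)-1)^2+\sum_{i>k}s_i(W)^2 .
\]
We say that $\theta$ has a \emph{rank $k$ bottleneck with constant $K$} if
\[
\big|\norm{\theta}^2-kL\big|\leq K\qquad\text{and}\qquad\sum_{\ell=1}^L\big(D_k(W_\ell)+\norm{b_\ell}^2\big)\leq K.
\]
In that case all but $K/\epsilon^2$ layers have $k$ singular values within $\epsilon$ of $1$ and all the others at most $\epsilon$.

\section{The Critical Depth}

A network with squared norm $\rho L$ can amplify one direction by $\rho^{L/2}$. A wide layer can memorize $N$ labels once its input has been amplified by roughly $\sqrt N$. This suggests that memorizing costs about $N^{1/L}$ per layer, against $k$ for representing the target, so that the two costs cross at $L=\log_kN$. The following theorems confirm this picture. All proofs are in the appendix.

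\subsection{Rank Recovery}

\begin{thm}\label{thm:recovery}
Fix $\eta\in(0,1)$ and $c_1\geq0$. There is a constant $K$ such that, with high probability, the following holds for all $\lambda\in[0,1)$ and all depths
\[
L\leq(1-\eta)\min\Big\{\Big(1-\frac1k\Big)\log_kN,\ \log\frac1\lambda\Big\}.
\]
Every $\theta$ with $\norm{\theta}^2\leq kL+c_1$ and $\hat E(\theta)\leq\lambda(kL+c_1)$ has a rank $k$ bottleneck with constant $K$, and
\[
E(\theta)\leq e^{K\sqrt L}\Big(\lambda+\frac{(\log N)^K}{N}\Big).
\]
With $c_1=c_0+1$, this applies to every minimizer of depth $L\geq L_0$ in this range.
\end{thm}

For $\lambda\leq1/N$ the constraint involving $\lambda$ is inactive, and the test error is at most $N^{-1+o(1)}$. The exponent depends neither on $d_{in}$ nor on $k$. Optimality is not required: the theorem applies to any network whose loss is comparable to that of the network behind \eqref{eq:teacher}, however it was found.

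\subsection{Rank Underestimation}

For the converse we construct an interpolator that ignores the structure of the target.

\begin{prop}\label{prop:memorize}
With high probability, for all integers $1\leq r\leq k$ and $L\geq4$,
\[
R_N(L)\leq(rL+50\log N)\,N^{\frac{1+9/r}{L-3}}+C.
\]
\end{prop}

\begin{thm}\label{thm:collapse}
There are an absolute constant $C_*$ and numbers $1\leq\tau_k\leq1+C_*\frac{\log\log(3k)}{\log k}$, depending only on $k$, with the following property. With high probability, for all $L\geq\tau_k\log_kN$ and all $\lambda\geq0$, every minimizer satisfies
\[
\norm{\theta}^2\leq\tfrac34kL,\qquad s_k(Jf_\theta(x))\leq\big(\tfrac34\big)^{L/2}\ \text{ for almost every }x,\qquad E(\theta)\geq N^{-C_*/\log k}.
\]
\end{thm}

The transition therefore takes place between $(1-\frac1k)\log_kN$ and $\tau_k\log_kN$. For large $k$, a small relative increase of the depth removes both the correct rank and almost all of the rate of convergence. For a fixed $k$ we do not determine the exact constant, and the lower bound on the error is informative only when $k$ is large.

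Past the transition, the learned rank decreases with the depth at an explicit rate.

\begin{cor}\label{cor:law}
Let $N,L\to\infty$ with $N^{1/L}\to n\in[1,\infty)$. There is an absolute constant $C_0$ such that, with high probability, all minimizers for $\lambda=0$ satisfy
\[
\min\{k,n/4\}-o(1)\leq\frac{\norm{\theta}^2}{L}\leq\min\{k,C_0\,n\log(en)\}+o(1).
\]
\end{cor}

\subsection{Ridge and Label Noise}

The constraint involving $\lambda$ in Theorem \ref{thm:recovery} is necessary up to an absolute factor, whatever the number of samples.

\begin{prop}\label{prop:ridge}
If $\lambda>0$ and $L\geq\max\{C,100\log(1/\lambda)\}$, then every minimizer has $\norm{\theta}^2\leq(k-\frac12)L+C$.
\end{prop}

Recovery thus needs an exponentially small ridge. With noisy labels, the ridge must also be large enough to prevent memorization of the noise, whose cost is about $N^{O(1/L)}$. These two requirements conflict long before the depth $\log_kN$ is reached.

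\begin{thm}\label{thm:noise}
Let $y_i=f^*(x_i)+\xi_i$, where the $\xi_i\sim\mathcal N(0,vI)$ are independent of each other and of the inputs, and $v>0$ is fixed.
\begin{enumerate}
\item For every $\eta\in(0,1)$ there is a $K$ such that, with high probability, every minimizer with $L_0\leq L\leq(1-\eta)\sqrt{\log N}$ and $\lambda=e^{-\sqrt{\log N}}$ has a rank $k$ bottleneck with constant $K$.
\item For every $K$, with high probability, no minimizer with $L\geq32\sqrt{\log N}$ and any $\lambda\geq0$ has a rank $k$ bottleneck with constant $K$.
\end{enumerate}
\end{thm}

\section{Bottleneck Structure from Finite Data}

We now describe the two estimates behind Theorem \ref{thm:recovery}. For a bounded random vector $V$ and an independent standard Gaussian vector $Z$, let $\I(V)=I(V;V+Z)$ denote the mutual information between $V$ and $V+Z$. Write $\log^+t=\max\{0,\log t\}$.

\begin{prop}\label{prop:info}
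For any random input $X\in\Omega$, any $0\leq p<\ell\leq L$ and any $\delta,\gamma_{p+1},\dots,\gamma_\ell>0$,
\[
\I\Big(\frac{\tilde\alpha_\ell(X)}{\delta\gamma_{p+1}\cdots\gamma_\ell}\Big)\leq\I\Big(\frac{\alpha_p(X)}{\delta}\Big)+\sum_{j=p+1}^\ell\sum_i\log^+\frac{s_i(W_j)}{\gamma_j}.
\]
For $p\geq1$ the inequality remains true with $\tilde\alpha_p$ in place of $\alpha_p$. A layer with $\gamma_j=e^{-1/2}$ contributes at most $\frac12\norm{W_j}_F^2$ to the sum.
\end{prop}

A network that matches a target of rank $k$ to accuracy $\epsilon$ has to transmit $k\log(1/\epsilon)$ nats. This gives our first estimate. It is a version of the determinant inequality $|Jf_\theta(x)|_+\leq\prod_\ell\prod_{i\leq k}s_i(W_\ell)$ of \cite{J2} in which no derivative appears.

\begin{thm}\label{thm:det}
There is a $c>0$ such that, for every $\theta$ and all $\gamma_1,\dots,\gamma_L>0$ with $\bar E(\theta)\leq\prod_\ell\gamma_\ell^2$,
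\[
\prod_{\ell=1}^L\prod_{i=1}^k\max\{s_i(W_\ell),\gamma_\ell\}\geq c.
\]
In particular, $\norm{\theta}^2\geq k\min\{L,\log(1/\bar E(\theta))\}-C$.
\end{thm}

The second estimate is a generalization bound. It charges only the operator norm for the first $k$ singular values of a layer, and the Frobenius norm for the others. Define
\[
\kappa(W)=\max\Big\{1,\ s_1(W),\ \Big(\sum_{i>k}s_i(W)^2\Big)^{1/2}\Big\},\qquad\Lambda(\theta)=\prod_{\ell=1}^L\kappa(W_\ell),
\]
and $Q(\theta)=L+\norm{\theta}^2+\log N$.

\begin{thm}\label{thm:gen}
With high probability, all networks of all depths and widths satisfy
\[
\bar E(\theta)\leq C\hat E(\theta)+Q(\theta)^C\frac{\Lambda(\theta)^2}{N}.
\]
For the noise of Theorem \ref{thm:noise}, they also satisfy $|M(\theta)|\leq Q(\theta)^C\Lambda(\theta)/\sqrt N$, where $M(\theta)=\frac2N\sum_i\langle\xi_i,f_\theta(x_i)-f^*(x_i)\rangle$.
\end{thm}

For an interpolator, Theorem \ref{thm:gen} lets us take $\gamma_\ell^2\approx\kappa(W_\ell)^2N^{-1/L}$ in Theorem \ref{thm:det}. A layer can then save norm by dropping some of its $k$ directions only if it raises $\gamma_\ell$, and it pays for this through $\kappa(W_\ell)$. Dropping $j<k$ directions in exchange for a larger $s_1$ is unprofitable when $N^{1/L}>(j+1)^{(j+1)/j}$. The worst case, $j=k-1$, gives the threshold $(1-\frac1k)\log_kN$.

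The same argument describes the hidden representations. For a map $\alpha$ on $\Omega$, let $\Capa(\alpha,\delta)=\sup_X\I(\alpha(X)/\delta)$, where the supremum is over all distributions on $\Omega$. If $\alpha(\Omega)$ is a $d$-dimensional cube, this capacity is $d\log(1/\delta)+O(1)$ for small $\delta$. We therefore call $\dim_\delta\alpha=\Capa(\alpha,\delta)/\log(1/\delta)$ the dimension of $\alpha$ at resolution $\delta$.

\begin{cor}\label{cor:features}
In the setting of Theorem \ref{thm:recovery}, every layer $1\leq\ell\leq L$ satisfies
\[
\big|\dim_{\delta}\tilde\alpha_\ell-k\big|\leq\frac{C}{\sqrt\ell}\qquad\text{at resolution }\delta=e^{-\ell/2}.
\]
\end{cor}

This notion of dimension differs from the linear one in \cite[Corollary 8]{J2}. In exchange, the result holds at every layer and needs no bound on the NTK.

\subsection{Narrowness at Every Underestimated Rank}

Above the critical depth the global minima underestimate the rank, yet \cite{J2} reports that gradient descent does not find such interpolators. The explanation proposed there is that they are narrow, as measured by the NTK $\Theta^{(L)}$, whose normal size is $O(L)$.

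We measure narrowness on the training set by a finite difference. Let $\Xi_\ell$ have independent standard Gaussian entries in the block $(W_\ell,b_\ell)$ and zeros elsewhere, and set
\[
S(\theta,\varsigma)=\frac{1}{\varsigma^2N}\sum_{\ell=1}^L\sum_{i=1}^N\E\norm{f_{\theta+\varsigma\Xi_\ell}(x_i)-f_\theta(x_i)}^2.
\]
If no pre-activation vanishes on the training inputs, then $S(\theta,\varsigma)\to\frac1N\sum_i\mathrm{Tr}\,\Theta^{(L)}(x_i,x_i)$ as $\varsigma\to0$.

\begin{thm}\label{thm:narrow}
For every $\rho\in(0,k)$ there are $c>0$ and $L_1$ such that, with high probability, every interpolator with $L_1\leq L\leq N^c$ and $\norm{\theta}^2\leq\rho L$ satisfies
\[
S(\theta,\varsigma)\geq N^cL\qquad\text{for some }0<\varsigma\leq N^{-c}.
\]
\end{thm}

For interpolators that are flat in this sense, the lower bound $\norm{\theta}^2/L>\rho$ thus extends from logarithmic to polynomial depth. In comparison, \cite[Theorem 10]{J2} allows arbitrarily large depth, but it treats only rank one and bounds the NTK at a single point of $\Omega$.

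\section{Conclusion}

$L_2$-regularized deep networks learn the inner dimension of their target from finite data, and then generalize at an almost parametric rate. They do so up to a depth of about $\log N/\log k$, or of order $\sqrt{\log N}$ with noisy labels. With exact labels, deeper minimizers underestimate the rank, and up to polynomial depth the interpolators that do so are narrow.

Two questions remain. One is the exact constant in $[1-\frac1k,\tau_k]$ for a fixed $k$. The other is dynamical: our results describe minimizers and networks of low norm, and do not show that gradient descent reaches them.

\newpage
\appendix

\section{Properties of the Target}\label{app:prelim}

\begin{lem}\label{lem:ball}
There is a set $A\subset\Omega$ with $\mu(A)>0$ such that, for all $y$ and all $t>0$,
\[
\mu\{x\in A:\norm{f^*(x)-y}\leq t\}\leq Ct^k.
\]
\end{lem}

\begin{proof}
In the FPLF case, take a linear region of positive measure on which the rank is $k$. In the smooth case, take a sufficiently small ball of positive measure around a point where the rank is $k$. On this set, $k$ suitable coordinates of $f^*(x)$ together with $d_{in}-k$ suitable coordinates of $x$ form a bi-Lipschitz chart with bounded image. The condition $\norm{f^*(x)-y}\leq t$ confines $k$ of these coordinates to intervals of length $2t$, and $\mu$ has a bounded density.
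\end{proof}

A \emph{shallow function of variation at most $G$} is a finite sum
\[
\psi(z)=\sum_jc_j(w_j\cdot z+b_j)_+\qquad\text{with}\qquad\sum_j\norm{c_j}\norm{(w_j,b_j)}\leq G.
\]
We have $t_+=(\sigma(t)+a\sigma(-t))/(1-a^2)$. After balancing the incoming and outgoing weights of each neuron, $\psi/G$ is therefore a network of depth $2$ with squared norm at most $C$. The same holds for
\begin{equation}\label{eq:homog}
(u,t)\mapsto\frac1G\sum_jc_j(w_j\cdot u+b_jt)_+,\qquad\text{which maps }(Gz,G)\text{ to }\psi(z).
\end{equation}

The next lemma is the argument of \cite{Barron,Breiman}, applied on a finite set.

\begin{lem}\label{lem:barron}
Let $F(z)=\int e^{i\omega\cdot z}\hat F(\omega)d\omega$ take values in $\R^d$, and let $V=\int(1+\norm{\omega}^2)\Vert\hat F(\omega)\Vert d\omega<\infty$. On any finite subset of the ball of radius $B$, the map $F$ agrees with a shallow function of variation at most $C(B,d)V$.
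\end{lem}

\begin{proof}
Each coordinate of $F$ is an integral, with weight $|\hat F_j(\omega)|$, of functions $\phi(t)=\cos(\norm{\omega}t+\varphi(\omega))$ of $t=\omega\cdot z/\norm{\omega}\in[-B,B]$. Taylor's formula gives
\[
\phi(t)=\phi(-B)+\phi'(-B)(t+B)_++\int_{-B}^B\phi''(b)(t-b)_+db.
\]
The vector of values of this coordinate at the given points $z_i$ thus lies in $C(B)V$ times the closed convex hull of the compact set $\{\pm((w\cdot z_i+b)_+)_i:\norm{(w,b)}\leq1\}$. By Carath\'eodory's theorem, every element of this hull is a finite convex combination.
\end{proof}

After an affine change of the inner coordinates we may assume that $g(\Omega)\subset[0,1]^k$. On any finite subsets of $\Omega$ and of $[0,1]^k$, the maps $g$ and $h$ are computed exactly by networks whose depth and norm are bounded independently of the subsets. For FPLFs this follows from \cite{Arora}. For smooth maps it follows from Lemma \ref{lem:barron} after multiplication by a cutoff function. Since $\sigma$ fixes non-negative vectors, we can join the two networks by layers with $W_\ell=I_k$ and $b_\ell=0$. This proves \eqref{eq:teacher}.

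\section{Information and Singular Values}

Write $H$ for differential entropy, so that $\I(V)=H(V+Z)-H(Z)$. The quantity $\I(V)$ is unchanged by translations and by appending zero coordinates. The Gaussian maximum entropy bound gives $\I(V)\leq\frac12\E\norm V^2$.

The entropic Kneser--Poulsen theorem \cite[Theorem 1.7]{AL} states that $H(T(V)+Z)\leq H(V+Z)$ for every $1$-Lipschitz map $T:\R^d\to\R^d$. By appending zeros, we obtain
\begin{equation}\label{eq:KP}
\I(T(V))\leq\I(V)
\end{equation}
for $1$-Lipschitz maps between Euclidean spaces of any dimensions.

\begin{proof}[Proof of Proposition \ref{prop:info}]
By the singular value decomposition, any matrix can be written as $W=TD$, where $\norm T_{op}\leq1$ and $D$ is symmetric with eigenvalues $\max\{s_i(W),1\}$. The vector $DZ$ is distributed as the sum of $Z$ and an independent Gaussian vector, and adding an independent vector does not decrease entropy. Hence, by \eqref{eq:KP},
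\[
\I(WV)\leq\I(DV)\leq H(DV+DZ)-H(Z)=\I(V)+\log\det D=\I(V)+\sum_i\log^+s_i(W).
\]
Apply this to each matrix $W_j/\gamma_j$ in turn. The biases are translations. The nonlinearity is $1$-Lipschitz and commutes with positive scalings, so by \eqref{eq:KP} it does not increase $\I$. The last claim follows from $\log^+(\sqrt e\,s)\leq s^2/2$.
\end{proof}

\begin{lem}\label{lem:cap}
If $\epsilon>0$ and $\bar E(\theta)\leq\epsilon^2$, then $\Capa(f_\theta,\epsilon)\geq k\log(1/\epsilon)-C$.
\end{lem}

\begin{proof}
Let $b=\sqrt{2/\mu(A)}$. If $b\epsilon\geq1$, the claim follows from $\Capa\geq0$. Otherwise Markov's inequality shows that $A'=\{x\in A:\norm{f_\theta(x)-f^*(x)}\leq b\epsilon\}$ has measure at least $\mu(A)/2$. Let $X\sim\mu(\cdot\mid A')$ and $V=f_\theta(X)/\epsilon$. By Lemma \ref{lem:ball}, $\Prob(\norm{V-y}\leq t)\leq C(t+b)^k\epsilon^k$ for all $y$ and $t$. The density of $V+Z$ at any point $y$ is therefore at most
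\[
\sum_{j\geq0}e^{-j^2/2}\,\Prob(\norm{V-y}\leq j+1)\leq C\epsilon^k.
\]
It follows that $H(V+Z)\geq k\log(1/\epsilon)-C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Replacing $\gamma_\ell$ by $\max\{\gamma_\ell,s_{k+1}(W_\ell)\}$ preserves the hypothesis and does not change the product. We may thus assume that $\gamma_\ell\geq s_{k+1}(W_\ell)$. Let $\epsilon=\prod_\ell\gamma_\ell$. Lemma \ref{lem:cap} and Proposition \ref{prop:info}, with $p=0$ and $\delta=1$, give
\[
-k\sum_\ell\log\gamma_\ell-C\leq\Capa(f_\theta,\epsilon)\leq C+\sum_\ell\sum_{i\leq k}\log^+\frac{s_i(W_\ell)}{\gamma_\ell}.
\]
Since $\log\gamma+\log^+(s/\gamma)=\log\max\{s,\gamma\}$, this is the first claim.

For the second, take $\gamma_\ell^2=e^{-u}$ with $u=\min\{1,L^{-1}\log(1/\bar E(\theta))\}$. As $u\leq1$, we have
\[
\log\max\{s^2,e^{-u}\}=\log^+(e^us^2)-u\leq s^2-u.
\]
Summing over $\ell$ and $i\leq k$ gives $-C\leq\norm\theta^2-ukL$.
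\end{proof}

\section{Generalization}

For an integer $Q\geq\max\{2,\log N\}$ and $1\leq\Lambda\leq e^Q$, let $\mathcal F(Q,\Lambda)$ be the set of functions $f_\theta$ with $L\leq Q$, $\norm\theta^2\leq Q$ and $\Lambda(\theta)\leq\Lambda$. Larger values of $\Lambda$ are not needed, because
\begin{equation}\label{eq:crude}
\Lambda(\theta)^2\leq\prod_\ell\max\{1,\norm{W_\ell}_F^2\}\leq e^{\norm\theta^2}.
\end{equation}
Given $2N$ points of $\Omega$, an \emph{$\epsilon$-cover} is a set of lists of $2N$ output vectors such that each function of the class is within $\epsilon$ of one of the lists at every point. Let $\mathcal N(\epsilon)$ be the size of the smallest cover, maximized over the points.

\begin{lem}\label{lem:cover}
For $\epsilon\geq e^{-2Q}$, we have $\log\mathcal N(\epsilon)\leq Q^C(1+\Lambda^2/\epsilon^2)$.
\end{lem}

The proof uses three standard facts, in which $\zeta_1,\dots,\zeta_m$ are independent uniform signs.
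\begin{enumerate}
\item[(a)] For a bounded set of vectors $t\in\R^m$ and a convex non-decreasing $\Phi$, we have $\E\Phi(\sup_t\sum_i\zeta_i\sigma(t_i))\leq\E\Phi(\sup_t\sum_i\zeta_it_i)$ \cite[proof of Theorem 4.12]{LT}. With $\Phi(u)=u_+^p$ and the symmetry of the signs, this gives
\[
\E\sup_t\Big|\sum_i\zeta_i\sigma(t_i)\Big|^p\leq2\,\E\sup_t\Big|\sum_i\zeta_it_i\Big|^p.
\]
\item[(b)] For Euclidean vectors $v_i$ and $p\geq2$, the Khintchine--Kahane inequality gives $(\E\norm{\sum_i\zeta_iv_i}^p)^{1/p}\leq(p\sum_i\norm{v_i}^2)^{1/2}$.
\item[(c)] Consider a class of real functions bounded by $b$, with fat-shattering dimension $d$ at scale $t/4$, where $t\leq b$. On any $m$ points it has a $t$-cover whose size has logarithm at most $C(1+d)\log^2(2mb/t)$; see \cite{ABCH} and \cite[Theorem 12.8]{AB}.
\end{enumerate}

\begin{proof}
Round each $\kappa(W_\ell)$ up to a power $\kappa_\ell$ of $e^{1/L}$. There are at most $\exp(Q^C)$ choices of $(L,\kappa_1,\dots,\kappa_L)$, so it is enough to treat one of them. Put $\Lambda_\ell=\kappa_1\cdots\kappa_\ell$ and $\Lambda_0=1$, so that $\Lambda_L\leq e\Lambda$. With $B=1+\sup_\Omega\norm x+Q^{3/2}$, the activations and pre-activations of layer $\ell$ have norm at most $B\Lambda_\ell$. We may assume that $\epsilon\leq B\Lambda_L$, since otherwise the zero list is a cover.

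\emph{(1) Splitting the layers.} By the singular value decomposition, $W_\ell=U_\ell V_\ell+T_\ell$, where $U_\ell$ has $k$ columns and
\[
\norm{U_\ell}_{op}\leq1,\qquad\norm{V_\ell}_{op}\leq\kappa_\ell,\qquad\norm{T_\ell}_F\leq\kappa_\ell.
\]
We treat the $k$ numbers $V_\ell\alpha_{\ell-1}(x)$ as additional inputs. Call $v=(x,u_1,\dots,u_{\ell-1})$ \emph{admissible} if $x\in\Omega$, $u_j\in\R^k$ and $\norm{u_j}\leq2B\Lambda_j$. Define
\[
\beta_0(v)=x,\qquad\beta_j(v)=\sigma\big(T_j\beta_{j-1}(v)+U_ju_j+b_j\big).
\]
Let $\Psi_\ell$ be the class of functions $v\mapsto w\cdot\beta_{\ell-1}(v)+b$ on admissible inputs, where $\norm w\leq\kappa_\ell$, $|b|\leq\sqrt Q$, and the network ranges over those under consideration.

\emph{(2) Rademacher complexity of $\Psi_\ell$.} Fix admissible $v^1,\dots,v^m$, and let $Y_j$ be the supremum over the networks of $\norm{\sum_i\zeta_i\beta_j(v^i)}$. With $q=\sqrt{L(k+Q)}$, write $\beta_j=\sigma(\bar T_j\bar\beta_{j-1})$, where
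\[
\bar\beta_{j-1}=(\beta_{j-1},qu_j,q),\qquad\bar T_j=[T_j,\ U_j/q,\ b_j/q],\qquad\Vert\bar T_j\Vert_F^2\leq\kappa_j^2(1+1/L).
\]
The homogeneity of $\sigma$, applied to each row of $\bar T_j$, gives
\[
Y_j\leq\kappa_j\sqrt{1+1/L}\ \sup_{\theta,\,\norm w\leq1}\Big|\sum_i\zeta_i\,\sigma\big(w\cdot\bar\beta_{j-1}(v^i)\big)\Big|.
\]
Take $L^p$ norms with $p=2L$. By (a), the triangle inequality and (b),
\[
\norm{Y_j}_p\leq2^{1/p}\sqrt{1+1/L}\ \kappa_j\Big(\norm{Y_{j-1}}_p+q\sqrt{pm}\,(2B\Lambda_j+1)\Big).
\]
Divide by $\Lambda_j$ and use $\kappa_j\leq e\sqrt Q$ to obtain
\[
\frac{\norm{Y_j}_p}{\Lambda_j}\leq2^{1/p}\sqrt{1+1/L}\,\Big(\frac{\norm{Y_{j-1}}_p}{\Lambda_{j-1}}+Q^C\sqrt m\Big).
\]
The product of the prefactors over all layers is at most $\sqrt{2e}$, and $\norm{Y_0}_p\leq B\sqrt{pm}$. Hence $\norm{Y_j}_p\leq Q^C\Lambda_j\sqrt m$, and
\begin{equation}\label{eq:rad}
\E\sup_{\psi\in\Psi_\ell}\sum_{i=1}^m\zeta_i\psi(v^i)\leq Q^C\Lambda_\ell\sqrt m.
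\end{equation}

\emph{(3) Covering $\Psi_\ell$.} The class is symmetric, so \eqref{eq:rad} with $m=1$ shows that its functions are bounded by $Q^C\Lambda_\ell$. If $m$ points are shattered at scale $t$, the left side of \eqref{eq:rad} is at least $mt$. The fat-shattering dimension at scale $t$ is thus at most $Q^C\Lambda_\ell^2/t^2$.

Set $\epsilon_\ell=\epsilon\Lambda_\ell/(L\Lambda_L)$. By (c), on any $2N$ admissible inputs, $\Psi_\ell$ has an $\epsilon_\ell/\sqrt{d_{out}}$-cover whose size has logarithm at most $Q^C(1+\Lambda^2/\epsilon^2)$. Here we used that $\log N$, $\log\Lambda$ and $\log(1/\epsilon)$ are at most $2Q$.

\emph{(4) Assembling the covers.} Given a network, we choose vectors $\hat u_1,\dots,\hat u_{L-1}$ at all $2N$ points, one layer at a time. Suppose that $\hat v=(x,\hat u_1,\dots,\hat u_{\ell-1})$ is admissible at each point and satisfies
\[
\norm{\beta_{\ell-1}(\hat v)-\alpha_{\ell-1}(x)}\leq(\ell-1)\epsilon_{\ell-1}.
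\]
This is trivially true for $\ell=1$. The $k\leq d_{out}$ coordinates of $V_\ell\beta_{\ell-1}$ belong to $\Psi_\ell$. Using the cover from step (3) on the inputs $\hat v$, choose $\hat u_\ell=V_\ell\beta_{\ell-1}(\hat v)+e_\ell$ with $\norm{e_\ell}\leq\epsilon_\ell$ at each point. Then
\[
\beta_\ell(\hat v,\hat u_\ell)=\sigma\big(W_\ell\beta_{\ell-1}(\hat v)+b_\ell+U_\ell e_\ell\big),
\]
which is within $\kappa_\ell(\ell-1)\epsilon_{\ell-1}+\epsilon_\ell=\ell\epsilon_\ell$ of $\alpha_\ell(x)$. Moreover $\norm{\hat u_\ell}\leq B\Lambda_\ell+\ell\epsilon_\ell\leq2B\Lambda_\ell$, so the induction continues.

At the last layer we approximate the coordinates of $W_L\beta_{L-1}(\hat v)+b_L$ in the same way. The result is within $L\epsilon_L=\epsilon$ of $f_\theta(x)$. Each cover depends on the network only through the earlier choices. The number of possible results is therefore at most a product of $Ld_{out}$ cover sizes, which proves the lemma.
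\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Fix a class $\mathcal F(Q,\Lambda)$. Let $e_\theta(x)=\norm{f_\theta(x)-f^*(x)}$ and let $\hat\mu$ be the empirical measure. We first show that, for $t>0$ and $u\geq8$,
\begin{equation}\label{eq:relative}
\Prob\Big(\exists\theta:\ \mu(e_\theta>2t)>8\hat\mu(e_\theta>t)+\frac uN\Big)\leq2\mathcal N(t/3)e^{-u/12}.
\end{equation}
Suppose that $\theta$ witnesses this event, and draw a second sample of size $N$. By Chebyshev's inequality, with probability at least $1/2$ it contains at least $N\mu(e_\theta>2t)/2$ points with $e_\theta>2t$. Take a $t/3$-cover on the union of the two samples, and a list in it that approximates $f_\theta$. Mark the points at which this list is further than $3t/2$ from $f^*$. All points with $e_\theta>2t$ are marked, and all marked points have $e_\theta>t$. The numbers $m,m'$ of marked points in the two samples therefore satisfy $m'\geq4m+u/2$. This implies $m'-m\geq\frac35(m+m')$ and $m+m'\geq u/2$.

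Now exchange the $i$-th points of the two samples with probability $1/2$, independently for each $i$. For a fixed list, $m+m'$ is unchanged, and Hoeffding's inequality bounds the probability of these two inequalities by $e^{-9u/100}\leq e^{-u/12}$. A union bound over the cover proves \eqref{eq:relative}.

Let $t_0\in(\frac12N^{-1/2},N^{-1/2}]$ be a power of $2$, and let $t$ range over the powers of $2$ in $[t_0,\frac14]$. For every $z\geq0$,
\[
\min\{1,z^2\}\leq4t_0^2+16\sum_tt^2\mathbf 1\{z>2t\},\qquad\sum_tt^2\mathbf 1\{z>t\}\leq\tfrac43z^2.
\]
Apply \eqref{eq:relative} with $u_t=12(Q+\log\mathcal N(t/3))$. By Lemma \ref{lem:cover}, $t^2u_t\leq Q^C\Lambda^2$. Summing over the $O(Q)$ values of $t$ gives $\bar E\leq C\hat E+Q^C\Lambda^2/N$ on the whole class, except with probability $CQe^{-Q}$.

For the second claim, condition on the inputs. Then $M$ is a centered Gaussian process, whose canonical metric is at most $CN^{-1/2}$ times the maximum distance on the sample. On the class, $e_\theta\leq b:=Q^C\Lambda$. Dudley's entropy bound \cite{LT}, with the chaining stopped at scale $N^{-1/2}$, and Lemma \ref{lem:cover} give
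\[
\E\sup|M|\leq\frac{C}{\sqrt N}\Big(b+\int_{N^{-1/2}}^{b}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon\Big)\leq\frac{Q^C\Lambda}{\sqrt N}.
\]
By Gaussian concentration, the supremum exceeds its mean by more than $Cb\sqrt{Q/N}$ with probability at most $e^{-Q}$.

Finally, take a union bound over the integers $Q\geq\log N$ and over $\Lambda\in\{1,e,\dots,e^Q\}$. The total failure probability is at most $\sum_{Q\geq\log N}CQ^2e^{-Q}$, which tends to $0$. By \eqref{eq:crude}, every network belongs to one of these classes with $Q\leq Q(\theta)+1$ and $\Lambda\leq e\Lambda(\theta)$.
\end{proof}

\section{Rank Recovery}

Let $\chi_k=k^{k/(k-1)}$, so that $(1-\frac1k)\log_kN=\log N/\log\chi_k$. The sequence $\chi_k$ is increasing for $k\geq2$, and $4\leq\chi_k\leq2k$. The next lemma is the source of the threshold.

\begin{lem}\label{lem:layer}
Let $\delta>0$. For a matrix $W$, put $\gamma(W)^2=e^{-\delta}\max\{e^{-1},\kappa(W)^2/\chi_k\}$ and
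\[
\Delta(W)=\norm W_F^2-k-\sum_{i\leq k}\log\max\{s_i(W)^2,\gamma(W)^2\}.
\]
Then $D_k(W)\leq C(k,\delta)\Delta(W)$.
\end{lem}

\begin{proof}
Write $t_i=s_i(W)^2$, $T=\sum_{i>k}t_i$, $\gamma=\gamma(W)$ and $b=\kappa(W)^2=\max\{1,t_1,T\}$. Let $j$ be the number of indices $i\leq k$ with $t_i<\gamma^2$. Then
\begin{equation}\label{eq:Delta}
\Delta\geq\sum_{i\leq k-j}(t_i-1-\log t_i)+T-j-j\log\gamma^2.
\end{equation}
We have $t-1-\log t\geq(\sqrt t-1)^2\geq0$. If $j=0$, this already gives $\Delta\geq D_k(W)$.

Suppose that $j\geq1$. We claim that $\Delta\geq j\delta$. If $\gamma^2=e^{-1-\delta}$, this is immediate from \eqref{eq:Delta}. Otherwise $\gamma^2=e^{-\delta}b/\chi_k$ with $b>\chi_k/e>1$, so that $b=t_1$ or $b=T$. In both cases we use the inequality $b-m-m\log b\geq-m\log m$, valid for all $m>0$.

If $b=t_1$, then $t_1>\gamma^2$ and hence $j\leq k-1$. Keeping only the term $i=1$ of the sum in \eqref{eq:Delta},
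\[
\Delta\geq b-(j+1)-(j+1)\log b+j\log\chi_k+j\delta\geq j\log\frac{\chi_k}{\chi_{j+1}}+j\delta\geq j\delta.
\]
If $b=T$, then
\[
\Delta\geq b-j-j\log b+j\log\chi_k+j\delta\geq j\log\frac{\chi_k}{j}+j\delta\geq j\delta.
\]
This proves the claim.

Both $t_i$ and $\gamma^2$ are at most $\max\{1,\norm W_F^2\}$, so $\Delta\geq\frac12\norm W_F^2-C(k)$. Since $\Delta\geq\delta$, we conclude that
\[
D_k(W)\leq\norm W_F^2+k\leq2\Delta+C(k)\leq(2+C(k)/\delta)\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Let $\delta=\eta/2$ and $\gamma_\ell=\gamma(W_\ell)$. The bound on the depth gives
\[
\lambda\leq e^{-(1+\eta)L},\qquad(e^\delta\chi_k)^L\leq\chi_k^{(1+\delta)L}\leq N^{1-\delta},\qquad Q(\theta)\leq C\log N.
\]
On the event of Theorem \ref{thm:gen}, and for large $N$, we therefore have
\begin{equation}\label{eq:bootstrap}
\bar E(\theta)\leq C\lambda L+\frac{(\log N)^C\Lambda(\theta)^2}{N}\leq Ce^{-(1+\delta)L}+\frac{\Lambda(\theta)^2}{(e^\delta\chi_k)^L}\leq C'\prod_\ell\gamma_\ell^2,
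\end{equation}
with $C'\geq1$. Apply Theorem \ref{thm:det} with $\gamma_1$ multiplied by $\sqrt{C'}$. This changes the product in its conclusion by a bounded factor, so
\[
\sum_\ell\sum_{i\leq k}\log\max\{s_i(W_\ell)^2,\gamma_\ell^2\}\geq-C.
\]
Together with Lemma \ref{lem:layer}, this yields
\[
0\leq\sum_\ell\big(\Delta(W_\ell)+\norm{b_\ell}^2\big)\leq\norm\theta^2-kL+C\leq c_1+C.
\]
Hence $\norm\theta^2\geq kL-C$, and by Lemma \ref{lem:layer} again, $\theta$ has a rank $k$ bottleneck.

It remains to bound the test error. Since $\kappa(W)\leq1+\sqrt{D_k(W)}$, the Cauchy--Schwarz inequality shows that a rank $k$ bottleneck with constant $K$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)\leq e^{\sqrt{KL}}.
\end{equation}
On $\Omega$ we have $\norm{f_\theta-f^*}\leq CL\Lambda(\theta)$, so $E(\theta)\leq CL^2\Lambda(\theta)^2\bar E(\theta)$. The first inequality of \eqref{eq:bootstrap} now gives the claimed bound, after enlarging $K$.
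\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:features}]
By \eqref{eq:bootstrap}, \eqref{eq:Lambda} and $\chi_k\geq4>e$, we have $\bar E(\theta)\leq Ce^{-L}$. The capacity is non-increasing in $\delta$ by \eqref{eq:KP}, so Lemma \ref{lem:cap} gives $\Capa(f_\theta,e^{-L/2})\geq kL/2-C$. Apply Proposition \ref{prop:info} with all $\gamma_j=e^{-1/2}$, once to the layers after $\ell$ and once to the layers up to $\ell$:
\[
\frac{kL}2-C-\frac12\sum_{j>\ell}\norm{W_j}_F^2\leq\Capa(\tilde\alpha_\ell,e^{-\ell/2})\leq C+\frac12\sum_{j\leq\ell}\norm{W_j}_F^2.
\]
Since $\norm\theta^2\leq kL+c_1$, the capacity equals $\frac12\sum_{j\leq\ell}\norm{W_j}_F^2+O(1)$. Finally, $|\norm W_F^2-k|\leq D_k(W)+2\sqrt{kD_k(W)}$, so that $\sum_{j\leq\ell}\norm{W_j}_F^2=k\ell+O(\sqrt\ell)$.
\end{proof}

\section{Rank Underestimation}

\subsection{Memorizing the Labels}

\begin{lem}\label{lem:amp}
Let $F_1,F_2$ be networks with total depth $L-L'$, where $L'\geq1$, and total squared norm $C_1$. Suppose that $F_1(x_i)=(u_i,z_i)\in\R_+^p\times\R_+^r$ for all $i$. For every $G\geq e$ there is a network of depth $L$ that maps each $x_i$ to $F_2(u_i,Gz_i,G)$ and satisfies
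\[
\norm\theta^2\leq C_1+pL+(rL+10\log G)\,G^{2/L'}.
\]
\end{lem}

\begin{proof}
Between $F_1$ and $F_2$, insert $L'$ layers with weight matrix $\mathrm{diag}(I_p,G^{1/L'}I_r)$. They cost at most $pL+rLG^{2/L'}$. To produce the constant $G$, let $m=\min\{L',\lceil2\log G\rceil\}$. Add a neuron with bias $1$ and no incoming weights, and multiply its value by $G^{1/m}$ in each of the last $m$ inserted layers. This costs $1+mG^{2/m}$. Since $m\leq3\log G$ and $G^{2/m}\leq eG^{2/L'}$, this cost is at most $10\,G^{2/L'}\log G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:memorize}]
We only use that $\sum_i\norm{y_i}^2\leq CN$. The bound therefore also holds, with high probability, for the noisy labels of Theorem \ref{thm:noise}.

Let $z_i$ consist of the first $r$ coordinates of $x_i$, shifted by a constant so as to be non-negative. Let $\delta=N^{-2.1/r}$. The $z_i$ have a bounded density, so the probability that two of them are within $\delta$ of each other is at most $CN^2\delta^r=CN^{-0.1}$. Assume that this does not happen.

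Fix a smooth function $\phi$ with $\phi(0)=1$, supported in the open ball of radius $1/2$, and set
\[
P(u)=\sum_iy_i\,\phi(u-z_i/\delta),\qquad F(z)=P(z/\delta).
\]
The summands have disjoint supports. Hence $F(z_i)=y_i$, and for a fixed integer $s>r/2+2$ the Sobolev norm satisfies $\norm P_{H^s}^2\leq CN$. By the Cauchy--Schwarz inequality,
\[
\int(1+\norm\omega^2)\Vert\hat P(\omega)\Vert d\omega\leq C\sqrt N.
\]
The same integral for $F$ is at most $C\sqrt N\delta^{-2}=CN^{1/2+4.2/r}$. By Lemma \ref{lem:barron}, for large $N$ there is a shallow function of variation at most $G=N^{1/2+4.5/r}$ that maps each $z_i$ to $y_i$.

Apply Lemma \ref{lem:amp} with $p=0$, with the affine map $x_i\mapsto z_i$ as $F_1$, and with \eqref{eq:homog} as $F_2$. Here $L'=L-3$, $G^2=N^{1+9/r}$ and $\log G\leq5\log N$, which gives the claim.
\end{proof}

We record two consequences, valid with high probability. Let $n=N^{1/L}$. If $n\leq k$, take $r=\lceil\log n\rceil$. Then $n^{9/r}\leq e^9$ and $L\geq\log_kN\to\infty$, so there is an absolute constant $C_0\geq1$ with
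\begin{equation}\label{eq:upper1}
R_N(L)+1\leq C_0\,n\log(en)\,L\qquad\text{whenever }n\leq k.
\end{equation}
Taking $r=1$, and using $e^x\leq1+1.03x$ for $0\leq x\leq0.051$, gives
\begin{equation}\label{eq:upper2}
R_N(L)+1\leq L+70\log N\leq1.35\,L\qquad\text{whenever }L\geq200\log N.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
Define
\[
n_k=\max\Big\{\frac{k}{2C_0\log(ek)},\ e^{1/200}\Big\},\qquad\tau_k=\frac{\log k}{\log n_k}.
\]
These numbers satisfy the stated bounds, and $L\geq\tau_k\log_kN$ is equivalent to $n\leq n_k$. By \eqref{eq:compare}, together with \eqref{eq:upper1} or \eqref{eq:upper2}, every minimizer then has $\norm\theta^2\leq\frac34kL$.

Almost everywhere, $Jf_\theta$ is a product of the matrices $W_\ell$ and of diagonal contractions. The product of the $k$ largest singular values is submultiplicative. With the arithmetic-geometric mean inequality, this gives
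\[
s_k(Jf_\theta(x))^k\leq\prod_\ell\prod_{i\leq k}s_i(W_\ell)\leq\Big(\frac{\norm\theta^2}{kL}\Big)^{kL/2}\leq\Big(\frac34\Big)^{kL/2}.
\]

We prove the last bound for $\bar E$, which is at most $E$. For large $N$ we have $\frac34kL<kL-C$, so Theorem \ref{thm:det} gives $\log(1/\bar E)\leq(\norm\theta^2+C)/k$. We distinguish three ranges of depth.

(1) If $L\leq2\log_kN$, then $\log(1/\bar E)\leq2\log N/\log k$.

(2) If $2\log_kN\leq L\leq350\log N$, then $n\leq\sqrt k$, and \eqref{eq:upper1} gives
\[
\log(1/\bar E)\leq350\,C_0\frac{\log(ek)}{\sqrt k}\log N+C.
\]

(3) If $L\geq350\log N$, then $\prod_\ell\exp(\norm{W_\ell}_F^2-1)\leq N^{70}$ by \eqref{eq:upper2}. We can thus choose positive numbers $w_\ell\geq\norm{W_\ell}_F^2$ with $\prod_\ell w_\ell=N^{70}$. Let
\[
u=70\,\frac{k+1}{k-1}\,\frac{\log N}{L}\leq0.6<\log2,\qquad\gamma_\ell^2=e^{-u}w_\ell.
\]
Then $s_1(W_\ell)^2\leq w_\ell$ and $s_2(W_\ell)^2\leq w_\ell/2\leq\gamma_\ell^2$. Consequently
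\[
\sum_\ell\sum_{i\leq k}\log\max\{s_i(W_\ell)^2,\gamma_\ell^2\}\leq70k\log N-(k-1)uL=-70\log N.
\]
For large $N$ the conclusion of Theorem \ref{thm:det} fails, so its hypothesis fails too. That is, $\bar E>\prod_\ell\gamma_\ell^2=N^{-140/(k-1)}$.

In each range, $\bar E\geq N^{-C_*/\log k}$ for large $N$, with an absolute constant $C_*$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:law}]
The upper bound follows from \eqref{eq:teacher} and \eqref{eq:upper1}.

For the lower bound, first let $n\leq4$. With high probability two labels are at distance at least $c$, so $\prod_\ell\norm{W_\ell}_F\geq c'$. Hence $\norm\theta^2-L\geq\sum_\ell\log\norm{W_\ell}_F^2\geq-C$, which suffices.

Now let $n>4$ and $q=\min\{k,\lceil n/2\rceil-1\}$. Then $q\geq2$, $q\geq\min\{k,n/4\}$ and $\chi_q\leq2q<n$. The proof of Theorem \ref{thm:recovery} uses only that $f^*$ is bounded on $\Omega$ and satisfies Lemma \ref{lem:ball}, and that lemma remains true with the smaller exponent $q$. The theorem therefore holds with $q$ in place of $k$. It shows that every interpolator has $\norm\theta^2\geq qL-C$.
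\end{proof}

\subsection{Merging Two Inner Coordinates}

\begin{lem}\label{lem:merge}
For $L\geq C$ and every integer $1\leq m\leq2e^{L/200}$, there is a network $\theta_m$ of depth $L$, which depends on the data only through the inputs, such that $\hat E(\theta_m)\leq C/m^2$ and $\norm{\theta_m}^2\leq(k-\frac12)L$.
\end{lem}

\begin{proof}
Write $z=g(x)\in[0,1]^k$. We store a rounding of $z_1$ and the exact value of $z_2$ in a single number. Let $\mathrm{ramp}(t)=t_+-(t-1)_+$. For an offset $u\in\{0,m^{-2},\dots,1-m^{-2}\}$, set
\[
q(t)=\sum_{j=0}^{m-1}\mathrm{ramp}\Big(m^3\Big(t-\frac{j+u}m\Big)\Big).
\]
For $t\in[0,1]$ outside $m$ open transition intervals of length $m^{-3}$, the value $q(t)$ is an integer and $|q(t)/m-t|\leq1/m$. The transition intervals of different offsets are disjoint. We can therefore fix $u$ so that $z_1$ lies in a transition interval for at most $N/m^2$ training inputs.

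Encode $(z_1,z_2)$ as $w=2q(z_1)+z_2\in[0,2m+1]$, and decode with
\[
\hat q(w)=\sum_{j=0}^{m-1}\mathrm{ramp}(w-2j-1),\qquad(\hat z_1,\hat z_2)=\big(\hat q(w)/m,\ w-2\hat q(w)\big)\in[0,1]^2.
\]
Outside the transition intervals, $\hat q(w)=q(z_1)$, so that $|\hat z_1-z_1|\leq1/m$ and $\hat z_2=z_2$. Since $h$ is Lipschitz on $[0,1]^k$, the function $x\mapsto h(\hat z_1,\hat z_2,z_3,\dots,z_k)$ has training error at most $C/m^2$.

The encoder and the decoder are shallow functions of variation at most $G_1=Cm^4$ and $G_2=Cm^2$, where we take $C\geq2$. Let $G=G_1G_2$ and $F_1(x)=(z_3,\dots,z_k,w/G_1)$. Let $F_2$ receive $(z_3,\dots,z_k,G_2w,G)$, decode by \eqref{eq:homog} with the weights of its last input divided by $G_1$, and then apply $h$. On the finitely many points where they are needed, both maps are computed by networks of bounded depth and norm. As $\log G\leq0.03L+C$, Lemma \ref{lem:amp} with $p=k-2$ and $r=1$ gives
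\[
\norm{\theta_m}^2\leq C+(k-2)L+(1.3L+C)e^{0.06+C/L}\leq(k-0.6)L+C.
\]
This is at most $(k-\frac12)L$ when $L$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
The integer $m=\lceil\lambda^{-1/2}\rceil$ satisfies $m\leq2e^{L/200}$ and $m^{-2}\leq\lambda$. Every minimizer therefore has $\lambda\norm\theta^2\leq\mathcal L_\lambda(\theta_m)+\lambda\leq\lambda((k-\frac12)L+C)$.
\end{proof}

\subsection{Label Noise}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $\bar v=\frac1N\sum_i\norm{\xi_i}^2$, which tends to $vd_{out}>0$ in probability. Expanding the square gives
\begin{equation}\label{eq:noisy}
\frac1N\sum_i\norm{f_\theta(x_i)-y_i}^2=\hat E(\theta)-M(\theta)+\bar v.
\end{equation}

(1) Compare a minimizer $\theta$ with the network behind \eqref{eq:teacher}, which agrees with $f^*$ on the inputs. This gives $\mathcal L_\lambda(\theta)\leq\bar v+\lambda(kL+c_0+1)\leq C$. Hence $\norm\theta^2\leq C/\lambda$ and $Q(\theta)=N^{o(1)}$. By the first inequality of \eqref{eq:crude},
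\[
\Lambda(\theta)^2\leq(C/\lambda)^L\leq N^{1-\eta+o(1)}.
\]
Theorem \ref{thm:gen} now gives $|M(\theta)|\leq N^{-\eta/2+o(1)}\leq\lambda$. By \eqref{eq:noisy}, we obtain $\hat E(\theta)+\lambda\norm\theta^2\leq\lambda(kL+c_0+2)$. Since $L\leq(1-\eta)\log(1/\lambda)$ and $L=o(\log N)$, Theorem \ref{thm:recovery} applies with $c_1=c_0+2$.

(2) Suppose that a minimizer $\theta$ has a rank $k$ bottleneck with constant $K$. Then $kL-K\leq R_N(L)+1$. The bound \eqref{eq:upper2} also holds for noisy labels, so $L<200\log N$ when $N$ is large. By \eqref{eq:Lambda} and Theorem \ref{thm:gen}, $|M(\theta)|\leq N^{-1/2+o(1)}$. The left side of \eqref{eq:noisy} is thus bounded below by a positive constant, and \eqref{eq:compare} gives $\lambda(R_N(L)+1)\geq c$. Proposition \ref{prop:memorize} with $r=1$ then yields
\[
\log\frac1\lambda\leq\frac{10\log N}{L-3}+O(\log\log N).
\]
Since $L^2\geq1024\log N$, the right side is at most $L/100$ for large $N$. It is also $O(\sqrt{\log N})$, so that $\lambda\geq N^{-o(1)}$.

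We may therefore compare $\theta$ with the network $\theta_m$ of Lemma \ref{lem:merge}, where $m=\lceil\lambda^{-1/2}\rceil\leq N$. Given the inputs, $M(\theta_m)$ is a centered Gaussian variable of variance at most $C/N$. With high probability, it is at most $N^{-1/2}\log N$ in absolute value for all admissible $m\leq N$ and $L<200\log N$. By \eqref{eq:noisy},
\[
\lambda\norm\theta^2\leq\lambda\big((k-\tfrac12)L+C\big)+N^{-1/2+o(1)}.
\]
After division by $\lambda$, this contradicts $\norm\theta^2\geq kL-K$ for large $N$.
\end{proof}

\section{Narrowness}

\begin{proof}[Proof of Theorem \ref{thm:narrow}]
Choose $L_1$ so large that $\rho L<kL-K$ for $L\geq L_1$, where $K$ is the constant of Theorem \ref{thm:recovery} for $\eta=\frac12$ and $c_1=0$. By that theorem we may assume that $L\geq c_2\log N$, where $c_2=1/(2\log\chi_k)$.

Fix $\rho<\rho'<\rho''<k$ and let $\Gamma=b\log N$. We first choose $b<1/(2k)$ small, and then $c$ small compared with $b$. Then $\Gamma/L\leq b/c_2$ and $(\log L)/\Gamma\leq c/b$ are as small as we need. The constants $C$ below do not depend on $b$ or $c$.

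\emph{(1) A cheap block of layers.} For $0\leq\ell<L$, let
\[
\nu_\ell(x)=\big(1+\norm{\alpha_\ell(x)}^2\big)^{1/2},\qquad\phi_\ell(x)=\ell/2+\log\nu_\ell(x).
\]
We have $\phi_0\leq C$ and $\phi_{L-1}\geq(L-1)/2$. Also $\nu_\ell^2\leq(1+kL)\nu_{\ell-1}^2$, so that $\phi_\ell-\phi_{\ell-1}\leq C\log L$.

For a fixed $x$, cut the layers into consecutive blocks $(p,\ell]$, ending each block as soon as $\phi_\ell-\phi_p\geq\Gamma$. Every completed block satisfies
\begin{equation}\label{eq:block}
\Gamma\leq\phi_\ell(x)-\phi_p(x)\leq\Gamma+C\log L.
\end{equation}
The number $J$ of completed blocks obeys $(L-1)/2\leq C+(J+1)(\Gamma+C\log L)$. By our choice of $b$ and $c$, this gives $J\geq\rho L/(2\rho'\Gamma)$. One of the blocks therefore has $\sum_{p<j\leq\ell}\norm{W_j}_F^2\leq2\rho'\Gamma$.

Assign such a block to each training input in the set $A$ of Lemma \ref{lem:ball}. With high probability there are at least $N\mu(A)/2$ of these inputs. The triple $(p,\ell,\lceil\log\nu_p(x)\rceil)$ takes at most $L^C$ values, so it is constant on a set $\mathcal G$ of at least $N/L^C$ of them. Let $X$ be uniform on $\mathcal G$, and put
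\[
\nu=e^{\lceil\log\nu_p(X)\rceil},\qquad\delta_0=\nu\,e^{-(\ell-p)/2}\sqrt{kL}.
\]
We have $\I(\alpha_p(X)/\nu)\leq\frac12$. Apply Proposition \ref{prop:info} with $\gamma_j=e^{-1/2}$ inside the block and with $\gamma_{\ell+1}\geq\sqrt{kL}\geq s_1(W_{\ell+1})$. We obtain
\begin{equation}\label{eq:low-info}
\I\big(\tilde\alpha_{\ell+1}(X)/\delta\big)\leq\tfrac12+\rho'\Gamma\qquad\text{for all }\delta\geq\delta_0.
\end{equation}

\emph{(2) Flatness allows decoding.} The perturbation $\varsigma\Xi_{\ell+1}$ adds $\varsigma\nu_\ell(x)Z$ to $\tilde\alpha_{\ell+1}(x)$, where $Z$ is a standard Gaussian vector. For $x\in\mathcal G$ and $\delta\in[\delta_0,e\delta_0]$, \eqref{eq:block} shows that $\log(\delta/\nu_\ell(x))$ lies in the interval
\[
\mathcal J=[-\Gamma-C\log L,\ -\Gamma+C\log L].
\]
Let $S^*=\sup_{w\in\mathcal J}S(\theta,e^w)$ and $\mathrm{err}(x,\varsigma)=\E\Vert f_{\theta+\varsigma\Xi_{\ell+1}}(x)-f^*(x)\Vert^2$. Since $\theta$ interpolates, $\sum_i\mathrm{err}(x_i,\varsigma)\leq N\varsigma^2S(\theta,\varsigma)$. A change of variables for each $x$ gives
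\[
\int_0^1\frac1{|\mathcal G|}\sum_{x\in\mathcal G}\mathrm{err}\Big(x,\frac{e^u\delta_0}{\nu_\ell(x)}\Big)du\leq\frac N{|\mathcal G|}\int_{\mathcal J}e^{2w}S(\theta,e^w)\,dw\leq L^Ce^{-2\Gamma}S^*.
\]
Hence there is a $\delta\in[\delta_0,e\delta_0]$ for which the output $\hat Y$, computed by the remaining layers from $\tilde\alpha_{\ell+1}(X)+\delta Z$, satisfies
\begin{equation}\label{eq:decode}
\E\Vert\hat Y-Y\Vert^2\leq L^Ce^{-2\Gamma}S^*,\qquad\text{where }Y=f^*(X).
\end{equation}

\emph{(3) Accurate decoding is impossible.} Let $t=e^{-\rho''\Gamma/k}$, so that $Nt^k\geq\sqrt N$. Cover $f^*(\Omega)$ by polynomially many grid cubes of side $t$. By Lemma \ref{lem:ball} and Chernoff's bound, with high probability each cube, and hence each ball of radius $t$, contains at most $CNt^k$ labels of inputs in $A$. This event does not depend on $\theta$. On it,
\[
\pi:=\sup_y\Prob(\norm{Y-y}\leq t)\leq L^Ce^{-\rho''\Gamma}.
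\]
Fano's inequality, the data processing inequality and \eqref{eq:low-info} give
\[
\Prob(\Vert\hat Y-Y\Vert\leq t)\,\log(1/\pi)-\log2\leq I(Y;\hat Y)\leq\tfrac12+\rho'\Gamma.
\]
Since $\rho'<\rho''$ and $(\log L)/\Gamma$ is small, the probability on the left is at most $1-c_3$ for a constant $c_3>0$. Thus $\E\Vert\hat Y-Y\Vert^2\geq c_3t^2$, and \eqref{eq:decode} yields
\[
S^*\geq c_3L^{-C}N^{2b(1-\rho''/k)}.
\]
For $c$ small enough and $N$ large, the right side exceeds $N^cL$, and $e^w\leq N^{-c}$ for every $w\in\mathcal J$. This proves the theorem.
\end{proof}

\end{document}
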